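# Which graphs can skewness create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew-symmetric density is a symmetric base density multiplied by a skewing function. In the generalized skew normal graphical model, skewing joins all the variables that it involves into one clique. We ask which graphs a general skewing function can create. For continuous skewing functions with values in $(0,1)$, we prove that they are exactly the graphs covered by pairwise intersecting cliques. With a Gaussian base, the conditional independence graph is the union of such a graph with the graph of the precision matrix. In that model, the largest number of variables with non-normal full conditionals compatible with maximum degree $d$ is $d^2/8+O(d^{3/2})$. For the same model with at least three variables and all parameters unknown, we also determine which edges a valid test can detect. An edge is undetectable exactly when its precision entry is zero and the skewing function is additive in its two variables.

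**Keywords** – conditional independence, intersecting family, Markov random field, skew-symmetric distribution, testability

## 1 | INTRODUCTION

The undirected graphical model of a random vector $\mathbf Y=(Y_1,\dots,Y_p)^\top$ has vertices $V=\{1,\dots,p\}$, and it joins $j$ to $k$ unless $Y_j$ and $Y_k$ are independent given the other components (Lauritzen, 1996). For a Gaussian vector, the edges are the non-zero off-diagonal entries of the precision matrix $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Since many continuous data are asymmetric, it is important to know how this description changes when the density is skewed.

Azzalini and Capitanio (1999) and Capitanio et al. (2003) answered this for the skew normal distribution and its extended version. Nghiem et al. (2022) treated the generalized multivariate skew normal (GMSN) density
$$2\phi_p(\mathbf y;\boldsymbol\xi,\boldsymbol\Sigma)\,G\{\boldsymbol\eta^\top(\mathbf y-\boldsymbol\xi)\},$$
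where $G$ is a symmetric distribution function and $\boldsymbol\eta$ is a rescaled shape vector. In all three cases, skewing adds a clique on the support of the shape vector. The estimator of Nghiem et al. (2022) rests on this fact, since it joins any two variables whose nodewise regressions are both non-linear. Zareifard et al. (2016) and Di Luzio and Morelli (2025) work instead with particular closed skew normal and unified skew-elliptical models.

The GMSN family is a small part of the skew-symmetric family (Azzalini and Capitanio, 2003; Wang et al., 2004; Genton and Loperfido, 2005), whose densities are
$$f(\mathbf y)=2f_0(\mathbf y-\boldsymbol\xi)\,w(\mathbf y-\boldsymbol\xi),\qquad f_0(\mathbf y)=f_0(-\mathbf y),\qquad w(\mathbf y)+w(-\mathbf y)=1. \tag{1}$$
Nghiem et al. (2022) mention the study of this wider class as desirable. Their result suggests a question that we have not found in the literature: is the clique caused by the single index inside $G$, or by skewing itself? If skewing does not force a clique, which graphs can it create?

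In this paper, we answer this question for continuous $w$ with values in $(0,1)$. The possible graphs are exactly those covered by pairwise intersecting cliques. They need not be complete, and they need not have a vertex adjacent to all the others. Continuity matters, because a discontinuous $w$ can create a four-cycle.

We then take a Gaussian base and obtain two further results. The first is the sharp asymptotic number of variables that can enter $w$ when the graph has maximum degree $d$. It is $d^2/8$, compared with $d+1$ in the GMSN family. The second concerns detection. Shah and Peters (2020) proved that a test of conditional independence that is valid for all densities has no power against any alternative; see also Sutherland (2026). We identify exactly the edges for which this obstruction persists in the skew-symmetric family. No edge of a GMSN distribution with continuous $G$ taking values in $(0,1)$ is among them.

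Section 2 separates the edges due to the base from those due to skewing. Section 3 characterizes the latter and treats sparse graphs. Section 4 studies testing, and Section 5 lists open problems. The Appendix contains the proofs.

We write $\omega_{jk}$ for the entries of $\boldsymbol\Omega$ and $\mathbf y_{-j}$ for $\mathbf y$ without its $j$th entry. A $(j,k)$-*slice* of a function on $\mathbb R^p$ is the function of $(y_j,y_k)$ obtained by fixing the other coordinates. A *clique* is a non-empty set of pairwise adjacent vertices, not necessarily maximal. A distribution is *Markov* for a graph $\mathcal G$ if all its edges belong to $\mathcal G$.

## 2 | THE SKEW-SYMMETRIC DISTRIBUTION AND ITS GRAPH

Unless stated otherwise, we impose the following condition on (1).

**Condition 1** *The base density $f_0$ is positive and continuous on $\mathbb R^p$. The skewing function $w$ is continuous and takes values in $(0,1)$.*

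When Condition 1 holds and $f_0=\phi_p(\cdot\,;\mathbf 0,\boldsymbol\Sigma)$, we write $\mathbf Y\sim\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$. This includes the GMSN distributions with continuous $G$ and $0<G<1$, such as the normal and Cauchy choices of $G$.

Let $S(w)$ be the set of $j$ such that $w$ depends on $y_j$. We call these the *skewing variables*. The *skewing graph* $\mathcal H(w)$ has vertex set $S(w)$, and it joins $j$ to $k$ if some $(j,k)$-slice of $w$ depends on both of its arguments. The next theorem explains its role.

**Theorem 1** *Let $\mathbf Y$ have density (1), and assume Condition 1.*

**(a)** *If $(j,k)$ is not an edge for $f_0$, then it is an edge for $\mathbf Y$ if and only if it is an edge of $\mathcal H(w)$.*

**(b)** *If $\mathbf Y\sim\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$, then its distribution determines $(\boldsymbol\xi,\boldsymbol\Sigma,w)$. Moreover, $(j,k)$ is an edge for $\mathbf Y$ if and only if $\omega_{jk}\ne0$ or $(j,k)$ is an edge of $\mathcal H(w)$.*

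**(c)** *In the setting of (b), $j\notin S(w)$ if and only if the distribution of $Y_j$ given $\mathbf Y_{-j}=\mathbf y_{-j}$ is normal for every $\mathbf y_{-j}$.*

Part (a) adapts a classical observation of Birch (1963) on tables with a binary third variable. Part (b) says that skewing never deletes a Gaussian edge. Other bases can lose edges: a product of two asymmetric densities is a skewed version of its symmetrization, whose components are dependent.

For $w(\mathbf y)=G(\boldsymbol\eta^\top\mathbf y)$, the skewing graph is the clique on the support of $\boldsymbol\eta$, which recovers Theorem 1 of Nghiem et al. (2022). Other graphs are possible.

**Example 1** Let $\Phi$ be the standard normal distribution function, let $\boldsymbol\Sigma=\mathbf I$, and take
$$w(\mathbf y)=\Phi\{y_1(|y_3|-1)_++y_2(1-|y_3|)_+\}.$$
The value of $Y_3$ decides which of $Y_1$ and $Y_2$ is skewed. Both have non-linear nodewise regressions, yet they are conditionally independent. The graph is the path $1-3-2$.

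## 3 | GRAPHS CREATED BY SKEWNESS

### 3.1 | Characterization

An *intersecting clique cover* of a graph is a family of cliques, any two of which share a vertex, such that every vertex and every edge lies in a member of the family. The following is our main result.

**Theorem 2** *For a graph $\mathcal H$ whose vertex set is a subset of $V$, the following statements are equivalent.*

**(i)** *$\mathcal H=\mathcal H(w)$ for a continuous skewing function $w$ with values in $(0,1)$.*

**(ii)** *$\mathcal H=\mathcal H(w)$ for an infinitely differentiable skewing function $w$ with values in $(0,1)$.*

**(iii)** *$\mathcal H$ has an intersecting clique cover.*

*If $w$ is real analytic, then $\mathcal H(w)$ is complete.*

Hence the clique in the GMSN model is shared by all analytic skewing functions, but no order of differentiability forces it.

The main step is (i) $\Rightarrow$ (iii). We consider maximal sets of variables that interact in some level set of $w$. The variables in such a set can be given values that pin $w$ at any chosen level in an interval, whatever the other variables are. Two disjoint sets could then pin $w$ at two different levels at once, which is impossible. The use of maximal interactions is inspired by the Nisan–Smolensky argument on maximal monomials of Boolean functions (see Buhrman and de Wolf, 2002). The pinning step requires continuity, as Example 3 shows.

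**Example 2** Take one variable for each two-element subset of $\{1,\dots,m\}$, and join two subsets when they meet. The subsets containing $i$ form a clique $C_i$, and $C_1,\dots,C_m$ is an intersecting clique cover. This skewing graph has $\binom m2$ vertices and degree $2(m-2)$. For $m\ge4$ no vertex is adjacent to all the others, so there is no single switching variable as in Example 1.

**Example 3** Let $u_j=\operatorname{sign}(y_j)$ for $j=1,3$ and $u_j=\operatorname{sign}(|y_j|-1)$ for $j=2,4$. The polynomial of Clauser et al. (1969) gives the discontinuous skewing function
$$w=\tfrac12+\tfrac18\{u_1(u_2+u_4)+u_3(u_2-u_4)\}=\tfrac12+\tfrac18\{u_2(u_1+u_3)+u_4(u_1-u_3)\}.$$
The first form shows that almost every $(1,3)$-slice depends on one variable only. The second shows the same for $(2,4)$-slices. For any other pair, setting the remaining two signs to $1$ leaves a $2\times2$ table with entries in $\{1/4,3/4\}$, exactly three of them equal, so the pair is conditionally dependent. With $\boldsymbol\Sigma=\mathbf I$, the graph is therefore the four-cycle, which has no intersecting clique cover.

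Theorem 2 also determines where skewness can be placed in a given graph. Its proof applies to mixtures as well.

**Corollary 3** *For a graph $\mathcal G$ on $V$ and a set $S\subseteq V$, the following statements are equivalent.*

**(i)** *Some $\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$ distribution with $S(w)=S$ is Markov for $\mathcal G$.*

**(ii)** *There are positive continuous densities $f_1,f_2$ on $\mathbb R^p$ and $\lambda\in(0,1)$ such that $f_1$, $f_2$ and $\lambda f_1+(1-\lambda)f_2$ are Markov for $\mathcal G$, and $f_1/f_2$ depends on exactly the variables in $S$.*

**(iii)** *$S$ is a union of pairwise intersecting cliques of $\mathcal G$.*

In a triangle-free graph, such as a tree or a square lattice, a non-empty set of skewing variables therefore consists of one vertex and some of its neighbors. In a Markov chain of order $r$, the skewing variables lie in a window of length $2r+1$.

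Statement (ii) concerns collapsibility over a hidden binary variable. Asmussen and Edwards (1983) showed that a whole graphical log-linear model is collapsible over a variable exactly when the neighbors of that variable form a clique. Corollary 3 gives the condition for individual continuous distributions, and this condition is strictly weaker.

### 3.2 | Sparse graphs

Let $s(d)$ be the supremum of $|S(w)|$ over all dimensions $p$ and all $\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$ distributions whose graph has maximum degree at most $d$. By Theorem 1(c), it is the largest number of variables whose full conditionals can fail to be normal.

**Theorem 4** *For every $d\ge1$,*
$$\frac{(d+1)(d+3)}8\le s(d)\le\frac{(d+1)^2}8+632\,(d+1)^{3/2}.$$
*In particular, $s(d)=d^2/8+O(d^{3/2})$.*

The graphs of Example 2 are thus asymptotically optimal. We have not tried to reduce the constant in the error term.

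## 4 | TESTING FOR AN EDGE

We now ask whether an edge can be established from $n$ independent observations. Fix $p\ge3$. Let $\mathcal P$ be the class of all $\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$ distributions on $\mathbb R^p$, and let $\mathcal P_0$ contain those for which $(1,2)$ is not an edge. All three parameters are unknown, and no modulus of continuity is imposed on $w$. A test has *level* $\gamma$ if its rejection probability is at most $\gamma$ throughout $\mathcal P_0$.

We call $P\in\mathcal P$ *additive* if $\omega_{12}=0$ and every $(1,2)$-slice of $w$ has the form $g(y_1)+h(y_2)$. By Theorem 1(b), every member of $\mathcal P_0$ is additive.

**Theorem 5** *Let $p\ge3$ and $0<\gamma<1$.*

**(a)** *There is a sequence of tests, of level $\gamma$ for every $n$, whose power tends to one at every non-additive $P\in\mathcal P$.*

**(b)** *For every $n$, every test of level $\gamma$ has power at most $\gamma$ at every additive $P\in\mathcal P$.*

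The test in (a) rejects when the empirical distribution function is far from every member of $\mathcal P_0$. The proof of (b) hides a rapidly varying switch, of the kind in Example 1, in the conditioning variables. Hiding randomness in the conditioning variables is also the idea of Shah and Peters (2020).

The theorem divides the cliques created by skewness into two kinds. If $\eta_1\eta_2\ne0$, a slice of $G(\boldsymbol\eta^\top\mathbf y)$ is additive only when the continuous function $G$ is affine, and a distribution function is never affine. Hence every edge of a GMSN distribution in $\mathcal P$ is detected by a test that remains valid when the GMSN model is wrong. In contrast, take $\boldsymbol\Sigma=\mathbf I$ and
$$w(\mathbf y)=\frac12+\frac1{2p}\sum_{j=1}^p\tanh y_j .$$
This distribution has a complete graph, but no valid test can detect any one of its edges.

## 5 | CONCLUDING REMARKS

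Under Condition 1, the graphs created by skewing are now completely described, and for a Gaussian base so are the edges that can be tested. The rule that joins all skewing variables is correct for analytic or single-index skewing functions. For other continuous skewing functions it can add false edges, and in Example 2 almost all the pairs that it joins are false when $m$ is large.

Several problems remain. We have not characterized the graphs of discontinuous skewing functions, nor those of skewing functions that are monotone in each variable. The exact value of $s(d)$ is open. Finally, Theorem 5(a) is an existence result for fixed $p$. Its statistic involves an infimum over an infinite-dimensional class, and a practical version would require further work.

## 6 | APPENDIX: PROOFS

### 6.1 | Proof of Theorem 1

A positive function $u(x,y)$ has *rank one* if, for all $x,x',y,y'$,
$$u(x,y)u(x',y')=u(x,y')u(x',y). \tag{2}$$
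For a positive continuous density, $(j,k)$ is not an edge exactly when all $(j,k)$-slices have rank one. We also use the identity
$$u(x,y)+u(x',y')=u(x,y')+u(x',y). \tag{3}$$

**Lemma 1** *A function satisfying (2) and (3) everywhere depends on at most one argument. This holds in particular if $0<u<1$ and both $u$ and $1-u$ have rank one.*

*Proof.* By (3), $u=g(x)+h(y)$. Then (2) reads $\{g(x)-g(x')\}\{h(y)-h(y')\}=0$, so $g$ or $h$ is constant. For the last claim, subtracting (2) for $u$ from (2) for $1-u$ gives (3). ∎

**(a)** Take $\boldsymbol\xi=\mathbf 0$. The $(j,k)$-slices of $f_0$ have rank one, so those of $f$ have rank one if and only if those of $w$ do. This is the case when each slice of $w$ depends on at most one argument. Conversely, if all slices of $w$ have rank one, then so do all slices of $1-w(\mathbf y)=w(-\mathbf y)$, and Lemma 1 applies.

**(b)** Let $\varphi$ be the characteristic function of $\mathbf Y$. Since the cosine is even, we have the identity used by Potgieter and Genton (2013),
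$$\operatorname{Re}\{e^{-i\mathbf t^\top\boldsymbol\xi}\varphi(\mathbf t)\}=\exp(-\mathbf t^\top\boldsymbol\Sigma\mathbf t/2),\qquad \mathbf t\in\mathbb R^p. \tag{4}$$
Suppose that (4) also holds for $(\boldsymbol\xi',\boldsymbol\Sigma')$, with $\boldsymbol\Sigma'$ positive semidefinite. If $\boldsymbol\xi'\ne\boldsymbol\xi$, choose $\mathbf t$ with $\mathbf t^\top(\boldsymbol\xi-\boldsymbol\xi')=\pi$. The two left sides then have opposite signs, although both right sides are positive. Hence $\boldsymbol\xi'=\boldsymbol\xi$, and so $\boldsymbol\Sigma'=\boldsymbol\Sigma$. The density now determines $w$.

In view of (a), it remains to show that $\omega_{jk}=0$ whenever $(j,k)$ is not an edge for $\mathbf Y$. Take $\boldsymbol\xi=\mathbf 0$, fix the other coordinates, and evaluate
$$f(\mathbf y)+f(-\mathbf y)=2\phi_p(\mathbf y;\mathbf 0,\boldsymbol\Sigma)$$
at $y_j,y_k\in\{0,1,2\}$. The left side is a sum of two matrices of rank one. Up to positive row and column factors, the right side is the Vandermonde matrix $(q^{y_jy_k})$ with $q=e^{-\omega_{jk}}$. This matrix has rank three unless $q=1$.

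**(c)** Take $\boldsymbol\xi=\mathbf 0$. The conditional density is proportional to a normal density times $w(\cdot,\mathbf y_{-j})$, so it is normal when $j\notin S(w)$. Conversely, suppose it is always normal. Then both $\log w(\mathbf y)$ and $\log\{1-w(\mathbf y)\}=\log w(-\mathbf y)$ are strictly negative polynomials in $y_j$. If the first were non-constant, it would tend to $-\infty$ as $y_j\to\infty$. The second would then tend to zero and hence vanish identically, a contradiction. ∎

### 6.2 | Proof of Theorem 2

The implication (ii) $\Rightarrow$ (i) is immediate. If $w$ is analytic and $j,k\in S(w)$, then $(\partial_jw)(\partial_kw)$ is a product of two non-zero analytic functions. It is therefore non-zero at some point, and the slice through that point depends on both arguments.

#### 6.2.1 | (i) implies (iii)

This part uses only the continuity of $w$. Let $C\subseteq V$ be non-empty, and let $R=\prod_{j\in C}[a_j,b_j]$ with $a_j<b_j$. For $t\in\mathbb R$ and $\mathbf z\in\mathbb R^{V\setminus C}$, define
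$$\Delta_R(t,\mathbf z)=\sum_{\mathbf v}(-1)^{|\{j:\,v_j=a_j\}|}\,1\{w(\mathbf v,\mathbf z)>t\},$$
where $\mathbf v$ runs over the corners of $R$. Call $C$ *interacting* if $\Delta_R(t,\mathbf z)\ne0$ for some $R$, $t$ and $\mathbf z$. Adding a side $[a,b]$ in a coordinate $k\notin C$ gives
$$\Delta_{R\times[a,b]}(t,\mathbf z')=\Delta_R\{t,(b,\mathbf z')\}-\Delta_R\{t,(a,\mathbf z')\}. \tag{5}$$
Hence non-empty subsets of interacting sets are interacting.

*Step 1: The maximal interacting sets form a clique cover.* Clearly $\{j\}$ is interacting if and only if $j\in S(w)$. If $(j,k)$ is not an edge of $\mathcal H(w)$, then every $(j,k)$-slice of $1\{w>t\}$ depends on at most one argument, so $\{j,k\}$ is not interacting.

Conversely, suppose that $\{j,k\}$ is not interacting, and let $u$ be a $(j,k)$-slice of $w$. For every $t$, the pairs $\{u(x,y),u(x',y')\}$ and $\{u(x,y'),u(x',y)\}$ have the same number of entries above $t$. They are therefore equal as multisets, so (2) and (3) hold. By Lemma 1, $(j,k)$ is not an edge.

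Thus the interacting singletons and pairs are the vertices and edges of $\mathcal H(w)$. It follows that the maximal interacting sets are cliques and cover all vertices and edges.

*Step 2: A maximal interacting set can pin $w$.* Let $C$ be maximal. By (5), changing one coordinate of $\mathbf z$ does not change $\Delta_R(t,\mathbf z)$ for any rectangle $R$ in the coordinates $C$. We may therefore write it as $\Delta_R(t)$.

Choose $R$ such that $\Delta_R$ is not identically zero. It is a right-continuous step function of $t$, so it is non-zero on an interval $J_C$ of positive length. Fix $t\in J_C$. If every side of $R$ is halved, then $\Delta_R(t)$ is the sum of the corresponding quantities for the $2^{|C|}$ subrectangles, and one of these must be non-zero. Repeating this gives nested rectangles $R_m$ that shrink to a point $\mathbf x\in\mathbb R^C$, with $\Delta_{R_m}(t)\ne0$ for all $m$.

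Now take any $\mathbf z$. The signs in the definition of $\Delta_{R_m}$ sum to zero, so $R_m$ has a corner where $w(\cdot,\mathbf z)>t$ and a corner where $w(\cdot,\mathbf z)\le t$. Letting $m\to\infty$ and using continuity, we obtain
$$w(\mathbf x,\mathbf z)=t\quad\text{for every }\mathbf z\in\mathbb R^{V\setminus C}. \tag{6}$$

*Step 3: Maximal interacting sets intersect.* Suppose that two of them, $C$ and $C'$, are disjoint. Choose distinct $t\in J_C$ and $t'\in J_{C'}$, and let $\mathbf x$ and $\mathbf x'$ be the corresponding points in (6). At a point that agrees with $\mathbf x$ on $C$ and with $\mathbf x'$ on $C'$, the function $w$ equals both $t$ and $t'$. This is a contradiction.

#### 6.2.2 | (iii) implies (ii)

Let $C_1,\dots,C_m$ be an intersecting clique cover of $\mathcal H$. Let $\chi_i:\mathbb R\to[0,1]$ be infinitely differentiable and positive exactly on $(i,i+1)$. Put
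$$B_i(\mathbf y)=\prod_{j\in C_i}\chi_i(y_j),\qquad w(\mathbf y)=\frac12+\frac14\sum_{i=1}^m\{B_i(\mathbf y)-B_i(-\mathbf y)\}.$$
Any two of the $2m$ terms $B_i(\pm\mathbf y)$ share a coordinate, and they require it to lie in disjoint intervals. Hence at most one term is positive at any point. It follows that $w$ is a smooth skewing function with values in $[1/4,3/4]$.

Where all the coordinates in $C_i$ lie in $(i,i+1)$, we have $w=1/2+B_i/4$. Therefore $C_i$ is a clique of $\mathcal H(w)$. Variables outside the cliques do not enter $w$, so $\mathcal H(w)$ has the same vertices as $\mathcal H$ and contains all its edges.

Finally, let $j$ and $k$ be non-adjacent in $\mathcal H$, so that no term involves both. Suppose that some $(j,k)$-slice of $w$ depends on both arguments. On that slice, one term is a non-zero function of $y_j$ alone and another is a non-zero function of $y_k$ alone. These two terms are positive at a common point, which is impossible. Hence $\mathcal H(w)=\mathcal H$. ∎

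### 6.3 | Proof of Corollary 3

(iii) $\Rightarrow$ (i). Apply Theorem 2 to the graph formed by the given cliques, take $\boldsymbol\Sigma=\mathbf I$, and use Theorem 1(b).

(i) $\Rightarrow$ (ii). Take $\boldsymbol\xi=\mathbf 0$, $f_1(\mathbf y)=f(\mathbf y)$, $f_2(\mathbf y)=f(-\mathbf y)$ and $\lambda=1/2$. The mixture is the Gaussian base, which is Markov for $\mathcal G$ by Theorem 1(b). Also $f_1/f_2=w/(1-w)$.

(ii) $\Rightarrow$ (iii). Put $w=\lambda f_1/\{\lambda f_1+(1-\lambda)f_2\}$. This is a strictly increasing function of $f_1/f_2$, so $S(w)=S$. If $(j,k)$ is not an edge of $\mathcal G$, then the $(j,k)$-slices of $w$ and of $1-w$ are ratios of functions of rank one, and so have rank one. By Lemma 1, $\mathcal H(w)$ is a subgraph of $\mathcal G$. Section 6.2.1 now gives the required cliques. ∎

### 6.4 | Proof of Theorem 4

For the lower bound, use Example 2 with $m=\lfloor d/2\rfloor+2$ and $\boldsymbol\Sigma=\mathbf I$. The degree is $2(m-2)\le d$, and $\binom m2\ge(d+1)(d+3)/8$.

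For the upper bound, put $S=S(w)$, $s=|S|$, $D=d+1$ and $t=D^{1/2}$. By Theorems 1 and 2, the graph $\mathcal H(w)$ has an intersecting clique cover $\mathcal F$, and each closed neighborhood $N[v]$ in it has at most $D$ vertices.

Let $C\in\mathcal F$. Every vertex lies in a member of $\mathcal F$ that meets $C$, so the sets $N[v]$ with $v\in C$ cover $S$. Hence
$$s\le|C|D\le D^2. \tag{7}$$
If $t\le288$, then (7) already gives the bound. We may therefore assume that $t>288$ and $s\ge D^2/8$. By (7), every member of $\mathcal F$ then has at least $D/8>36t$ vertices.

Call two members *far* if they share at most $t$ vertices. No member is far from itself. For each $v\in S$, let $\mathcal R_v$ be a largest family of pairwise far members containing $v$, and put $r_v=|\mathcal R_v|$. Nine such members would give $|N[v]|\ge9D/8-36t>D$. Thus $1\le r_v\le8$. Define
$$\mathcal M=\{(u,C):u\in S,\ C\in\mathcal R_u\},\qquad W=|\mathcal M|=\sum_vr_v .$$

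Let $n_{uv}$ be the number of members of $\mathcal R_u$ that contain $v$. Then $n_v=\sum_un_{uv}$ counts the elements of $\mathcal M$ whose clique contains $v$. Since $n_{uv}=0$ for $u\notin N[v]$ and $n_{uv}\le1+\binom{n_{uv}}2$, we have
$$n_v\le8D,\qquad n_v\le D+e_v,\qquad\text{where } e_v=\sum_u\binom{n_{uv}}2 .$$
These two bounds imply $n_v^2\le D^2+9De_v$. Each $\mathcal R_u$ contains at most $28$ pairs of members, and each pair shares at most $t$ vertices. Therefore $\sum_ve_v\le28ts$.

We now count the $W^2$ ordered pairs of elements of $\mathcal M$. A pair whose cliques are not far is counted more than $t$ times in $\sum_vn_v^2\le64sD^2$. So there are at most $64sD^2/t$ such pairs.

A pair whose cliques are far still has a common vertex $v$. Among the $n_v$ elements whose cliques contain $v$, no $r_v+1$ are pairwise far, by the choice of $\mathcal R_v$. Turán's (1941) theorem states that a graph on $n$ vertices with no clique of size $r+1$ has at most $(1-1/r)n^2/2$ edges. Hence at most $(1-1/r_v)n_v^2$ ordered far pairs meet at $v$.

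Adding the two counts gives
$$W^2\le D^2\sum_v\Bigl(1-\frac1{r_v}\Bigr)+252\,tDs+\frac{64sD^2}t\le\frac{D^2}2(W-s)+316D^{7/2}.$$
The second inequality uses (7) and the fact that $1-1/r\le(r-1)/2$ for every positive integer $r$. Since $D^2W/2-W^2\le D^4/16$, we conclude that $s\le D^2/8+632D^{3/2}$. ∎

### 6.5 | Proof of Theorem 5

#### 6.5.1 | Part (a)

Let $F_n$ be the empirical distribution function. By Kiefer (1961), there is a constant $K_p\ge1$ such that
$$\Pr(\sqrt n\,\|F_n-F\|_\infty>x)\le K_pe^{-x^2}$$
for all $n$, all $x>0$ and every sampling distribution function $F$ on $\mathbb R^p$. We reject when
$$\sqrt n\inf_{Q\in\mathcal P_0}\|F_n-F_Q\|_\infty>\{\log(K_p/\gamma)\}^{1/2}.$$
The statistic is measurable because continuous distribution functions are separable in the supremum norm. The test has level $\gamma$, and its power tends to one at any $P$ with $\inf_{Q\in\mathcal P_0}\|F_P-F_Q\|_\infty>0$.

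It therefore suffices to show that $P=\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$ is additive whenever it is a weak limit of distributions $Q_m=\mathrm{SS}(\boldsymbol\xi_m,\boldsymbol\Sigma_m,w_m)\in\mathcal P_0$.

Choose an open ball with $P$-probability greater than $1/2$. Since $Q_m\le2N_p(\boldsymbol\xi_m,\boldsymbol\Sigma_m)$ as measures, these normal distributions give the ball probability at least $1/4$ for large $m$. Projection on a leading eigenvector shows that $\boldsymbol\Sigma_m$ is bounded. Chebyshev's inequality then shows that $\boldsymbol\xi_m$ is bounded.

Every subsequential limit of $(\boldsymbol\xi_m,\boldsymbol\Sigma_m)$ satisfies (4) with the characteristic function of $P$. By the uniqueness proved after (4), we have $(\boldsymbol\xi_m,\boldsymbol\Sigma_m)\to(\boldsymbol\xi,\boldsymbol\Sigma)$. Theorem 1(b), applied to each $Q_m$, now gives $\omega_{12}=0$ in the limit.

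Let $\psi$ be smooth with compact support, and put $u=\partial_1\partial_2\psi$. Every $(1,2)$-slice of $w_m$ depends on at most one argument, so Fubini's theorem gives
$$0=\int u(\mathbf y)\,w_m(\mathbf y-\boldsymbol\xi_m)\,d\mathbf y=\int\frac{u(\mathbf y)}{2\phi_p(\mathbf y;\boldsymbol\xi_m,\boldsymbol\Sigma_m)}\,dQ_m(\mathbf y).$$
The last integrand converges uniformly to a bounded continuous function. Passing to the limit gives $\int u(\mathbf y)\,w(\mathbf y-\boldsymbol\xi)\,d\mathbf y=0$.

Thus every mollification of $w$ has zero mixed derivative in $(y_1,y_2)$, and its $(1,2)$-slices satisfy (3). The mollifications converge pointwise to $w$, so the slices of $w$ satisfy (3) as well. Hence $P$ is additive.

#### 6.5.2 | Part (b)

Let $P=\mathrm{SS}(\boldsymbol\xi,\boldsymbol\Sigma,w)$ be additive. Since $\mathcal P_0$ is invariant under translation, we may take $\boldsymbol\xi=\mathbf 0$. Write $\mathbf y=(y_1,y_2,\mathbf z)$ with $\mathbf z=(y_3,\dots,y_p)$. For $m\ge1$, tile the half-space $\{\mathbf z:y_3\ge0\}$ by dyadic cubes of side $2^{-m}$.

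For a cube $B$ with center $\mathbf z_B$, write $w(y_1,y_2,\mathbf z_B)=g(y_1)+h(y_2)$, where $g$ and $h$ are continuous and $\inf g=0$. Put $\lambda=\sup g$. Then $0\le\lambda\le1$ and $0\le h\le1-\lambda$. Independently for each cube, define the random function
$$U_B(y_1,y_2)=\begin{cases}g(y_1)/\lambda&\text{with probability }\lambda,\\ h(y_2)/(1-\lambda)&\text{with probability }1-\lambda.\end{cases}$$
It takes values in $[0,1]$ and depends on at most one argument. Its expectation is $w(y_1,y_2,\mathbf z_B)$. This remains true when $\lambda$ is $0$ or $1$, because then $g$ or $h$ vanishes.

Choose a continuous $\chi_B:B\to[0,1)$ that vanishes on the boundary of $B$ and equals $1-2^{-m}$ outside a subset of relative volume at most $2^{-m}$. Define
$$w_m^*(\mathbf y)=\tfrac12+\chi_B(\mathbf z)\{U_B(y_1,y_2)-\tfrac12\}\quad\text{for }\mathbf z\in B,$$
and set $w_m^*(\mathbf y)=1-w_m^*(-\mathbf y)$ for $y_3<0$. Every realization is a continuous skewing function with values in $(0,1)$, and each of its $(1,2)$-slices depends on at most one argument. Since $\omega_{12}=0$, Theorem 1(b) shows that $\mathrm{SS}(\mathbf 0,\boldsymbol\Sigma,w_m^*)\in\mathcal P_0$.

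By the Borel–Cantelli lemma on bounded sets, the cutoff at $\mathbf z$ tends to one for almost every $\mathbf z$. The continuity of $w$ then gives $E\,w_m^*(\mathbf y)\to w(\mathbf y)$ for almost every $\mathbf y$.

For almost every sample $\mathbf y^{(1)},\dots,\mathbf y^{(n)}$, the vectors $\mathbf z^{(i)}$ are distinct after reflection through the origin into the half-space. For large $m$ they lie in different cubes, and the values $w_m^*(\mathbf y^{(i)})$ are then independent. Hence, almost everywhere,
$$E\prod_{i=1}^nw_m^*(\mathbf y^{(i)})\longrightarrow\prod_{i=1}^nw(\mathbf y^{(i)}).$$

Let $T$ be a test of level $\gamma$, with values in $[0,1]$. Fatou's lemma and Tonelli's theorem give
$$E_PT\le\liminf_{m\to\infty}E\int T\prod_{i=1}^n2\phi_p(\mathbf y^{(i)};\mathbf 0,\boldsymbol\Sigma)\,w_m^*(\mathbf y^{(i)})\,d\mathbf y^{(i)}\le\gamma,$$
because each realization of the integral is a rejection probability under a member of $\mathcal P_0$. ∎
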